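# Limits to privacy in distributed dual decomposition with vanishing step-sizes and quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed dual decomposition algorithm of Falsone, Margellos, Garatti and Prandini uses a vanishing step-size to converge exactly, and transmits only multipliers to keep local data private. We show that the first feature can defeat the second. We consider $m$ agents with scalar quadratic costs, one coupling constraint, inactive local constraints, steps that do not overshoot, and exact arithmetic. The step-size is $\beta/(k+1)$, the curvatures are distinct, and the optimal allocation is nonzero. On every fixed undirected network with an invertible weight matrix, any $2m^2+3m+1$ consecutive messages of any one agent then determine all costs and all weights, up to relabeling, among instances of this type with at most $m$ agents. The order $m^2$ is optimal. For almost all weights, linear algebra recovers the data from $(m+1)^3$ messages. Uniqueness extends to periodic directed networks under observability and non-resonance conditions. Finally, with zero initial multipliers, every step-size sequence that gives exact convergence reveals almost every fixed undirected instance up to finitely many candidates.

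## 1 Introduction

This paper concerns the information that agents give away when they share a resource by exchanging prices.

In the algorithm of Falsone, Margellos, Garatti and Prandini [1], each agent averages its neighbors' multipliers, responds optimally to the resulting price, and takes a dual subgradient step. Among the advantages put forward in [1] are exact convergence and privacy. Convergence is exact because the step-size vanishes, in contrast with the constant step-size of [2]. Privacy is argued informally, from the fact that no primal quantity is transmitted.

Can the second advantage be made into a theorem? A weak requirement, in the spirit of the uncertainty sets of [3], is that a continuum of problem instances be consistent with what an observer sees. We test it against a weak observer, who passively reads the scalar messages of one agent and knows neither the graph nor the weights.

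With a constant step-size and a fixed network, those messages are determined by $2m+1$ numbers, so most of the data stay hidden. With the step-size $\beta/(k+1)$ suggested in [1], they determine everything. For the quadratic instances of Section 2.1, in exact arithmetic, we prove the following.

- On fixed undirected networks, $O(m^2)$ consecutive messages determine every instance with distinct curvatures, an invertible weight matrix and a nonzero optimizer (Theorem 1). The initial multipliers may be secret, and the observation may start at any time. No smaller order suffices (Proposition 2).
- If agent 1 satisfies two further rank conditions, which hold for almost all weights on every connected graph, the data can be computed by linear algebra (Theorem 2).
- Another step-size sequence is no remedy. With zero initial multipliers, any sequence that gives exact convergence leaves only finitely many candidates for almost every fixed undirected instance (Theorem 3).

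Theorem 1 also covers periodic directed networks, under observability and non-resonance conditions. The convergence theorems of [1] are unaffected.

Our results relate to earlier work as follows.

a. Yan et al. [4] study an agent who knows the weights and reconstructs the subgradients of others. Lou, Yu and Wang [5] dispense with known weights and already exploit the vanishing step-size. Their attacker is adjacent to every agent, injects test signals, and succeeds asymptotically.

b. El Mrini, Cyffers and Bellet [6] give passive attacks that reach non-neighbors. They assume known weights and, for gradient descent, model each gradient as a constant plus noise. Farokhi et al. [7] study how the step-size affects the reconstruction of a quadratic utility from the iterates of a gradient method.

c. Topology identification as in [8] assumes known node dynamics. Here the node dynamics are part of the secret.

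d. Our recursion is a bilinear system whose input is the step-size. For generic continuous-time bilinear systems, Sontag, Wang and Megretski [9] show that constant inputs do not suffice for identification, whereas a family of pulses does. We have one prescribed input and one finite piece of one trajectory.

Table 1 summarizes the comparison. The works [4–6] allow more general costs than we do.

| | [5] | [6] | Theorem 1 |
|---|---|---|---|
| Observer | active | passive | passive |
| Messages read | all agents | neighbors | one agent |
| Weights known | no | yes | no |
| Recovery | asymptotic | exact for averaging, estimated for gradients | exact, from $O(m^2)$ messages for a fixed period |

*Table 1. Comparison with the closest disclosure results.*

Section 2 states the problem and the results, and Section 3 proves them. Section 4 gives examples showing sharpness, and Section 5 concludes.

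## 2 Disclosure in distributed constrained optimization

### 2.1 Problem statement

For $m\ge2$, consider

$$\min_{x_i\in X_i}\ \sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^m x_i\le0,\qquad f_i(x_i)=\frac{(x_i-d_i)^2}{2h_i}.$$

At price $\ell$, the unconstrained demand of agent $i$ is $d_i-h_i\ell$. We call $h_i$ its *slope* and write $H=\operatorname{diag}(h)$. Given bounded positive step-sizes $c(k)$, known to the observer, Algorithm 1 of [1] performs

$$\ell(k)=A_k\lambda(k),\qquad x_i(k+1)=\arg\min_{x\in X_i}\{f_i(x)+\ell_i(k)x\},$$
$$\lambda_i(k+1)=[\ell_i(k)+c(k)x_i(k+1)]_+.$$

Its primal averaging step does not affect the messages $\lambda_i(k)$.

An *instance* is a tuple $\theta=((A_t),h,d,\lambda(0))$ with the following properties.

- The matrices $A_t$ are $T$-periodic in $t$, nonnegative and doubly stochastic, with positive diagonals. The union of their graphs is strongly connected.
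- For all $i$ and $k$, we have $0<d_i\le1$, $\lambda_i(0)\ge0$ and $0<c(k)h_i<1$.

The instance is *fixed undirected* if $T=1$ and $A=A_0$ is symmetric. In general $\Phi=A_{T-1}\cdots A_0$ is stochastic and irreducible, so its fixed vectors are the multiples of $\mathbf 1$.

Put $\Lambda=\max_i\max\{\lambda_i(0),d_i/h_i\}$. Let $X_i$ be any compact interval whose interior contains $[d_i-h_i\Lambda,d_i]$. The convexity, compactness and Slater assumptions of [1] then hold, and

$$\lambda^\star=\frac{\mathbf 1^\top d}{\mathbf 1^\top h},\qquad x^\star=d-\lambda^\star h.$$

If $\lambda(k)\in[0,\Lambda]^m$, then $x_i(k+1)=d_i-h_i\ell_i(k)$, and $\lambda_i(k+1)$ is a convex combination of $\ell_i(k)$ and $d_i/h_i$. By induction, for all $k$,

$$\lambda(k+1)=(I-c(k)H)A_k\lambda(k)+c(k)d.\tag{1}$$

The observer reads $y(k)=\lambda_1(k)$. The names of the other agents cannot be learned from this sequence. We call $\theta'$ a *relabeling* of $\theta$ if it is obtained by permuting agents $2,\dots,m$. Primed symbols always refer to $\theta'$.

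### 2.2 Structural and communication assumptions

**Assumption 1 [Nondegeneracy].** The slopes are pairwise distinct, every $A_t$ is invertible, and $x^\star\neq0$. The last condition means that $d$ is not a multiple of $h$.

**Assumption 2 [Observability].** The matrix $\Phi$ has $m$ distinct eigenvalues, and none of its complex eigenvectors has first entry zero.

For any periodic sequence of undirected graphs with connected union, invertibility and Assumption 2 hold for almost all symmetric weights (Lemma 7 in the Appendix).

### 2.3 Statement of the main results

**Theorem 1 [Disclosure].** *Let $c(k)=\beta/(k+1)$. Let $\theta$ have $m$ agents and satisfy Assumption 1. Let $\theta'$ be any instance with at most $m$ agents and the same period $T$. Suppose that either*

*(a) both instances are fixed undirected, or*

*(b) $\theta$ satisfies Assumption 2, and $\beta h$ avoids a finite union of affine hyperplanes determined by $A_0,\dots,A_{T-1}$ and specified in the proof of Lemma 2.*

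*If, for some $k_0\ge0$,*

$$y(k)=y'(k)\qquad\text{for }k_0\le k\le k_0+T^2m(2m+3),$$

*then $\theta'$ is a relabeling of $\theta$.*

Thus the costs, the optimal decisions and the network are all determined. Case (a) does not need Assumption 2, and it includes networks with many symmetries.

**Theorem 2 [Reconstruction].** *Let $c(k)=\beta/(k+1)$. Let $\theta$ be fixed undirected and satisfy Assumptions 1 and 2, and suppose that the first row of $A^{-1}$ has no zero entry. Given $m$ and any $(m+1)^3$ consecutive messages with their indices, one can compute $(A,h,d)$ up to relabeling. The computation takes polynomially many exact arithmetic operations and one eigendecomposition of an $m\times m$ matrix.*

Exact convergence on all instances requires

$$c(k)\to0,\qquad\sum_{k}c(k)=\infty,\tag{2}$$

as Proposition 2 shows. Every step-size sequence allowed in [1] satisfies (2). Let $\mathcal I_m$ be the set of fixed undirected instances with $m$ agents and $\lambda(0)=0$, the initialization recommended in [1].

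**Theorem 3 [Arbitrary exact step-sizes].** *Let $c$ satisfy (2). There is an $N=N(m,c)$ such that the following holds in $\mathcal I_m$, for every connected graph on $m$ vertices and almost every pair $(A,d)$ with $A$ supported on that graph.*

*(i) For almost every admissible $h$, the instance belongs to a finite set that depends only on $m$, $c$ and $y(0),\dots,y(N)$.*

*(ii) There are $\varepsilon>0$ and $N'$, depending on $c$, $A$ and $d$, with this property: if the slopes are distinct and less than $\varepsilon$, every member of $\mathcal I_m$ with the same $y(0),\dots,y(N')$ is a relabeling of the instance.*

## 3 Identifiability analysis

In Sections 3.1–3.3 we replace $(h,d)$ by $(\beta h,\beta d)$. Thus $\beta=1$ and $0<h_i<1$. The upper bound on $d$ is not used there. Recursion (1) becomes

$$(k+1)\lambda(k+1)=L_k(k)\lambda(k)+d,\qquad L_t(s)=((s+1)I-H)A_t.$$

The plan is to treat the iteration index as an indeterminate. Agreement on a window yields a relation between the two instances whose coefficients are rational in that index. We then show that the coefficients are constant.

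### 3.1 Rational relations

Let $\mathbb F=\mathbb R(s)$ and $(\sigma v)(s)=v(s+1)$. Subscripts $t$ are taken modulo $T$. Given matrices $G_t$ over $\mathbb F$, a family of $\mathbb F$-subspaces $U_t$ is *$G$-invariant* if $G_tU_t\subseteq\sigma U_{t+1}$ for all $t$.

**Lemma 1.** *Let $G_t$ be $n\times n$ polynomial matrices of degree at most one, and let $w\ne0$ be a polynomial row of degree at most $\nu$. Suppose that $(k+1)u(k+1)=G_k(k)u(k)$, and that $w(k)u(k)=0$ for*

$$k_0\le k\le k_0+Tn\nu+T^2(n-1)(n+2)/2.$$

*Then there are a $G$-invariant family $U_t\subseteq\ker w$, an integer $k_*\ge k_0$, and a vector $u_*\in U_{k_*}$ with no pole at $k_*$ and $u_*(k_*)=u(k_*)$.*

*Proof.* Set $w_{t,0}=w$ and $w_{t,j+1}=(\sigma w_{t+1,j})G_t$. The subspaces $U_t=\bigcap_j\ker w_{t,j}$ form an invariant family. The row $w_{t,j}$ has degree at most $\nu+j$, and

$$w_{k,j}(k)u(k)=(k+1)\cdots(k+j)\,w(k+j)u(k+j).\tag{3}$$

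Call $j$ a *pivot* for $t$ if $w_{t,j}$ is outside the $\mathbb F$-span of the preceding rows. If $j\ge1$ is a pivot for $t$, then $j-1$ is a pivot for $t+1$. Hence, if $j\ge T$ is a pivot for $t$, so is $j-T$. Since $0$ is a pivot, consecutive pivots differ by at most $T$. There are at most $n$ of them, and they are bounded successively by $0,T,\dots,(n-1)T$.

Take $t=k_0$. The pivot rows have a nonzero maximal minor of degree at most $D=n\nu+Tn(n-1)/2$. It is nonzero at some $k_*\in\{k_0,k_0+T,\dots,k_0+DT\}$. The window contains $k_*+(n-1)T$, so by (3) the pivot rows evaluated at $k_*$ annihilate $u(k_*)$. Fix the coordinates outside the minor at their values in $u(k_*)$, and solve for the others over $\mathbb F$ by Cramer's rule. This gives $u_*$. ∎

The next lemma is the main step. It uses Forney's theorem [10]: every subspace of $\mathbb F^m$ has a polynomial basis matrix that has full column rank at every $s\in\mathbb C$ and whose columns have linearly independent leading coefficient vectors. Identity (6) below is a version of the classical Fuchs relation for difference systems; see [11].

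**Lemma 2.** *Let $\theta$ be as in Theorem 1. An $L$-invariant family $V_t\subseteq\mathbb F^m$ is either zero for all $t$ or equal to $\mathbb F^m$ for all $t$.*

*Proof.* The $L_t$ are invertible over $\mathbb F$, so all $V_t$ have the same dimension $r$. Suppose $r>0$. Choose bases $B_t$ as in Forney's theorem, with column degrees $\delta_{t,j}$, and put $\delta_t=\sum_j\delta_{t,j}$. Then

$$L_t(s)B_t(s)=B_{t+1}(s+1)Z_t(s)\tag{4}$$

for an invertible $r\times r$ matrix $Z_t$ over $\mathbb F$. This matrix is polynomial, because $B_{t+1}$ has full column rank everywhere.

*Finite singularities.* Take $r\times r$ minors in

$$B_tZ_t^{-1}=A_t^{-1}((s+1)I-H)^{-1}\sigma B_{t+1}.$$

The slopes are distinct. By the Cauchy–Binet formula, the minors on the right therefore have only simple poles, located among the points $h_i-1$. Those on the left are the minors of $B_t$, which have no common zero, divided by $\det Z_t$. So for some index set $I_t$ and constant $\kappa_t\neq0$,

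$$\det Z_t(s)=\kappa_t\prod_{i\in I_t}(s+1-h_i).$$

*Expansion at infinity.* Let $D_t(s)=\operatorname{diag}(s^{\delta_{t,j}})$ and

$$\bar B_t=B_tD_t^{-1}=B_t^0+B_t^1/s+O(s^{-2}),\qquad \bar Z_t=(\sigma D_{t+1})Z_tD_t^{-1}/(s+1).$$

Each $B_t^0$ has rank $r$. Equation (4) reads $(I-H/(s+1))A_t\bar B_t=(\sigma\bar B_{t+1})\bar Z_t$. Hence $\bar Z_t=Z_t^0+Z_t^1/s+O(s^{-2})$, where

$$A_tB_t^0=B_{t+1}^0Z_t^0,\qquad A_tB_t^1-HA_tB_t^0=B_{t+1}^1Z_t^0+B_{t+1}^0Z_t^1.\tag{5}$$

In particular $Z_t^0$ is invertible, and the real subspaces $E_t=\operatorname{range}B_t^0$ satisfy $A_tE_t=E_{t+1}$. Since $\det\bar Z_t$ has a finite nonzero limit, we get $|I_t|=r+\delta_t-\delta_{t+1}$ and

$$\det\bar Z_t=\kappa_t\Big(1+\frac1s\Big)^{\delta_t}\prod_{i\in I_t}\Big(1-\frac{h_i}{s+1}\Big).$$

Comparing coefficients of $1/s$ gives

$$\operatorname{tr}\big(Z_t^1(Z_t^0)^{-1}\big)=\delta_t-\sum_{i\in I_t}h_i.$$

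Choose complements $F_t$ of $E_t$ with $A_tF_t=F_{t+1}$. In case (a), take the orthogonal complement. In case (b), take the unique $\Phi$-invariant complement of $E_0$ and its successive images. Let $B_t^-$ be the left inverse of $B_t^0$ with kernel $F_t$, and let $P_t=B_t^0B_t^-$ be the associated projection. Then $B_{t+1}^-A_t=Z_t^0B_t^-$.

Multiply the second equation in (5) by $B_{t+1}^-$ on the left and by $(Z_t^0)^{-1}$ on the right. Taking traces,

$$\operatorname{tr}\big(Z_t^1(Z_t^0)^{-1}\big)=\operatorname{tr}(B_t^-B_t^1)-\operatorname{tr}(B_{t+1}^-B_{t+1}^1)-\operatorname{tr}(HP_{t+1}).$$

Summing over a period yields

$$\sum_t\delta_t=\sum_t\Big(\sum_{i\in I_t}h_i-\operatorname{tr}(HP_t)\Big).\tag{6}$$

*The degrees vanish in case (a).* Here $T=1$ and $|I_0|=r$. Let $W$ be the real span of all coefficient vectors of the columns of $B_0$, so that $\dim W\le r+\delta_0$. We have $E_0=AE_0\subseteq AW$.

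For $i\in I_0$, take a real $x\ne0$ with $Z_0(h_i-1)x=0$. By (4), the nonzero vector $AB_0(h_i-1)x$ lies in the kernel of $h_iI-H$. Hence $e_i\in AW$.

Thus $E_0$ and $\operatorname{span}\{e_i:i\in I_0\}$ are $r$-dimensional subspaces of $AW$. Their intersection has dimension at least $r-\delta_0$. The right side of (6) is the difference of the traces of $H$ against the orthogonal projections onto these two subspaces. After cancelling the intersection,

$$\delta_0=\operatorname{tr}(H\Pi)-\operatorname{tr}(H\tilde\Pi)\le\delta_0\max_ih_i,$$

where $\Pi$ and $\tilde\Pi$ are orthogonal projections of rank at most $\delta_0$. Since $\max_ih_i<1$, we get $\delta_0=0$.

*The degrees vanish in case (b).* The matrix $\Phi$ has finitely many invariant subspaces. So the right side of (6) is one of finitely many linear forms in $h$, all determined by the weights. Within $(0,1)^m$, these forms take positive integer values only on finitely many affine hyperplanes. These are the hyperplanes excluded in Theorem 1(b). Off them, every $\delta_t$ is zero.

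*Conclusion.* Now $V_t$ is the $\mathbb F$-span of $E_t$, and invariance gives $HE_{t+1}\subseteq E_{t+1}$. As the slopes are distinct, each $E_t$ is a coordinate subspace. If $e_j\in E_t$ and $(A_t)_{ij}>0$, then $e_i\in E_{t+1}$. The positive diagonals make all $E_t$ equal, and strong connectivity makes them equal to $\mathbb R^m$. ∎

The next two lemmas use the standard device of examining extreme poles in a coset of $\mathbb Z$, as in [12].

**Lemma 3.** *Let every $A_t$ be invertible. If $v_t\in\mathbb F^m$ and $b\in\mathbb R^m$ satisfy $(s+1)\sigma v_{t+1}=L_tv_t+b$ for all $t$, then $v_t=\alpha\mathbf1$ and $b=\alpha h$ for one real $\alpha$.*

*Proof.* Suppose a coset of $\mathbb Z$ in $\mathbb C$ contains a pole of some $v_t$. Let $a_-$ and $a_+$ be the leftmost and rightmost such poles, over all $t$. The equation at $s=a_+$ forces some $L_t(a_+)$ to be singular, so $a_+=h_i-1\notin\mathbb Z$ for some $i$. At $s=a_--1$ the right side is regular. The factor $s+1$ must then cancel the pole, so $a_-=0$. This is a contradiction, and the $v_t$ are polynomial.

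If they all vanish, then $b=0$. Otherwise let $\delta$ be their largest degree, and write $v_t=v_t^0s^\delta+v_t^1s^{\delta-1}+\cdots$. The leading terms give $v_{t+1}^0=A_tv_t^0$, so $v_t^0=\alpha\mathbf1$ with $\alpha\ne0$. If $\delta\ge1$, the next terms give

$$\alpha(\delta\mathbf1+h)=A_tv_t^1-v_{t+1}^1.$$

Multiplying by $\mathbf1^\top$ and summing over $t$ gives $\alpha T(\delta m+\mathbf1^\top h)=0$, which is impossible. So $\delta=0$, and substitution gives $b=\alpha h$. ∎

**Proposition 1.** *Let $\theta$ be as in Theorem 1, and put*

$$M_t=\begin{pmatrix}L_t&d\\0&s+1\end{pmatrix}.$$

*If one member of an $M$-invariant family $Y_t$ contains a vector with nonzero last entry, then $Y_t=\mathbb F^{m+1}$ for all $t$.*

*Proof.* By invariance, every $Y_t$ contains such a vector. The family $V_t=\{v:(v,0)\in Y_t\}$ is $L$-invariant. If it were zero, each $Y_t$ would be spanned by a vector $(v_t,1)$, with $(s+1)\sigma v_{t+1}=L_tv_t+d$. Lemma 3 would make $d$ a multiple of $h$, contrary to Assumption 1. So $V_t=\mathbb F^m$ by Lemma 2. ∎

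**Lemma 4.** *Let $\theta,\theta'$ be as in Theorem 1, both with $m$ agents. If invertible matrices $R_t$ over $\mathbb F$ satisfy $(\sigma R_{t+1})L'_t=L_tR_t$ and $e_1^\top R_t=e_1^\top$, then every $A_t'$ is invertible and every $R_t$ is constant.*

*Proof.* The first claim follows by taking determinants. Suppose the $R_t$ have poles in some coset of $\mathbb Z$, with extreme poles $a_-$ and $a_+$. From $R_t=L_t^{-1}(\sigma R_{t+1})L_t'$ we get $a_+=h_i-1<0$ for some $i$. From $\sigma R_{t+1}=L_tR_t(L'_t)^{-1}$ at $s=a_--1$ we get $a_-=h_j'>0$ for some $j$. This is impossible, so the $R_t$ are polynomial.

Write $R_t=R_t^0s^\delta+R_t^1s^{\delta-1}+\cdots$, with $\delta$ the largest degree. Then $R_{t+1}^0A_t'=A_tR_t^0$, so all $R_t^0$ are nonzero. Suppose $\delta\ge1$.

In case (b), $\Phi R_0^0=R_0^0\Phi'$ and $e_1^\top R_0^0=0$. The complex range of $R_0^0$ then contains an eigenvector of $\Phi$ with first entry zero, contrary to Assumption 2.

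In case (a), drop the subscript $t$. The coefficient of $s^\delta$, multiplied on the right by $(A')^{-1}$, gives

$$\delta R^0+HR^0-R^0H'=AR^1(A')^{-1}-R^1.$$

The matrices $A$ and $A'$ are symmetric, and $AR^0(A')^{-1}=R^0$. So the right side is orthogonal to $R^0$ in the trace inner product. Hence

$$\sum_{i,j}(\delta+h_i-h_j')(R^0_{ij})^2=0,$$

although every factor $\delta+h_i-h_j'$ is positive. In both cases, therefore, $\delta=0$. ∎

**Lemma 5.** *Let $\theta$ have distinct slopes. If a real invertible $S$ satisfies $SH'=HS$, $S\Phi'=\Phi S$ and $e_1^\top S=e_1^\top$, then $S$ is a permutation matrix fixing $e_1$.*

*Proof.* Each column of $S$ is an eigenvector of $H$, so $S$ has exactly one nonzero entry in each row and column. The vector $S\mathbf1$ is fixed by $\Phi$ and has first entry $1$. Hence $S\mathbf1=\mathbf1$. ∎

### 3.2 Proof of Theorem 1

Apply Lemma 1 with $n=m+m'+1\le2m+1$, $\nu=0$, and

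$$u=\begin{pmatrix}\lambda\\\lambda'\\1\end{pmatrix},\qquad G_t=\begin{pmatrix}L_t&0&d\\0&L_t'&d'\\0&0&s+1\end{pmatrix},\qquad w=(e_1^\top,-e_1^\top,0).$$

Write elements of the resulting spaces $U_t$ as $(v,v',\tau)$. The last entry of $u_*$ is nonzero. By Proposition 1, the projection of $U_t$ to the coordinates $(v,\tau)$ is therefore surjective.

The family $\{v:(v,0,0)\in U_t\}$ is $L$-invariant and lies in $\ker e_1^\top$. By Lemma 2 it is zero, so the projection of $U_t$ to $(v',\tau)$ is injective. Thus $m+1\le\dim U_t\le m'+1$. It follows that $m'=m$ and

$$U_t=\{(R_tv'+\tau r_t,\ v',\ \tau):v'\in\mathbb F^m,\ \tau\in\mathbb F\},$$

with $R_t$ invertible. Since $U_t\subseteq\ker w$, we have $e_1^\top R_t=e_1^\top$ and $e_1^\top r_t=0$. Invariance means

$$(\sigma R_{t+1})L_t'=L_tR_t,\qquad(s+1)\sigma r_{t+1}=L_tr_t+d-(\sigma R_{t+1})d'.\tag{7}$$

By Lemma 4, the $R_t$ are constant. The first equation then gives $R_{t+1}A_t'=A_tR_t$ and $R_tH'=HR_t$. Lemma 5, with the period started at $t$, shows that each $R_t$ is a permutation matrix fixing $e_1$. Only one permutation carries $h'$ to $h$, so all $R_t$ equal one matrix $S$.

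Apply Lemma 3 to the second equation in (7), with $b=d-Sd'$. Since $e_1^\top r_t=0$, we obtain $r_t=0$ and $d=Sd'$. Evaluating $u_*$ at $k_*$ gives $\lambda(k_*)=S\lambda'(k_*)$. Every step of (1) is invertible, so $\lambda(0)=S\lambda'(0)$. ∎

### 3.3 Proof of Theorem 2

We first compute the linear span of the hidden sequences $\lambda_i$, and then find the right basis of it. Put $J=m-1+m(m-1)/2$, and define polynomial rows by $\rho_0=e_1^\top$ and $\rho_{b+1}=(\sigma\rho_b)L$. By induction,

$$(k+1)\cdots(k+b)\,y(k+b)=\rho_b(k)\lambda(k)+p_b(k),\tag{8}$$

where $p_b$ is a polynomial of degree at most $b$.

*Step 1: the rows $s^a\rho_b$ with $a+b\le J$ span, over $\mathbb R$, all rows of degree at most $J$.* Let $\mathcal M_b$ be the $\mathbb R[s]$-module generated by $\rho_0,\dots,\rho_b$. The row $\rho_b$ has degree $b$ and leading coefficient $e_1^\top A^b$. By Assumption 2, these coefficients are independent for $b<m$. This has two consequences.

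- The determinant of $\rho_0,\dots,\rho_{m-1}$ has degree $m(m-1)/2$. This is the real codimension of $\mathcal M_{m-1}$ in $\mathbb R[s]^{1\times m}$.
- Every element of $\mathcal M_{m-1}$ of degree at most $J$ is a real combination of rows $s^a\rho_b$ with $b<m$ and $a+b\le J$.

Suppose all $\rho_b(s_0)$ had a common null vector $v\ne0$ at some $s_0\in\mathbb C$. Then $L(s_0)v$ would be a common null vector at $s_0+1$, and so on. The determinant above has finitely many roots, so this sequence of vectors reaches zero. Its last nonzero term is annihilated both by $e_1^\top$ and by a value of $L$. That term is a multiple of some $A^{-1}e_i$, so $(A^{-1})_{1i}=0$, contrary to hypothesis. By the Smith normal form, the $\rho_b$ therefore generate $\mathbb R[s]^{1\times m}$.

If $\mathcal M_b=\mathcal M_{b-1}$, the recursion for $\rho_b$ makes the chain stationary. So the chain increases strictly until it is the whole module. For $b\ge m$, let $n_b=\dim\mathcal M_b/\mathcal M_{b-1}$. These numbers sum to $m(m-1)/2$. The quotient is spanned by the rows $s^a\rho_b$ with $a<n_b$, and these satisfy

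$$a+b\le n_b-1+m+\sum_{m\le j<b}n_j\le J.$$

They span all rows modulo $\mathcal M_{m-1}$. Together with the second consequence above, this proves the claim.

*Step 2: the span of the hidden sequences.* Let $u=(\lambda,1)$, and restrict all sequences to $k_0\le k\le k_0+N_1$, where $N_1=2J(m+1)+m(m+3)/2$. By Lemma 1 and Proposition 1,

$$w\mapsto\big(w(k)u(k)\big)_k\quad\text{is injective on rows of degree at most }2J.\tag{9}$$

Let $\mathcal G$ be the span of the polynomials of degree at most $J$ and the sequences

$$k^a(k+1)\cdots(k+b)\,y(k+b),\qquad a+b\le J.$$

It can be computed from $N_1+J+1\le(m+1)^3$ messages. By (8) and Step 1, $\mathcal G=\{wu:\deg w\le J\}$.

If $f=wu$ and $k^Jf=\tilde wu$ both lie in $\mathcal G$, then (9) gives $s^Jw=\tilde w$. This forces $w$ to be constant. Hence

$$\{f\in\mathcal G:k^Jf\in\mathcal G\}=\operatorname{span}\{\lambda_1,\dots,\lambda_m,1\}.$$

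*Step 3: the right basis.* Compute a basis $z_1=y,z_2,\dots,z_m,1$ of this space. Then $z=\Gamma\lambda+\gamma$ for an unknown invertible matrix $\Gamma$ and vector $\gamma$, with $e_1^\top\Gamma=e_1^\top$ and $\gamma_1=0$. Solve the linear equations

$$(k+1)z(k+1)=(k+1)(\tilde Az(k)+a)-\tilde Bz(k)+b,\qquad k_0\le k<k_0+N_1.$$

By Lemma 1 with $\nu=1$ and Proposition 1, the solution is unique. It is

$$\tilde A=\Gamma A\Gamma^{-1},\quad\tilde B=\Gamma HA\Gamma^{-1},\quad a=(I-\tilde A)\gamma,\quad b=\Gamma d+\tilde B\gamma.$$

The vector $\Gamma\mathbf1$ is the unique fixed vector of $\tilde A$ with first entry $1$. So $\gamma$ is determined by $a$ and $\gamma_1=0$. The eigenvalues of $\tilde B\tilde A^{-1}=\Gamma H\Gamma^{-1}$ are the slopes. The components of $\Gamma\mathbf1$ in its eigenspaces are the columns of $\Gamma$. Agent 1 corresponds to the only column with nonzero first entry.

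Finally, $A=\Gamma^{-1}\tilde A\Gamma$ and $d=\Gamma^{-1}(b-\tilde B\gamma)$. Dividing $h$ and $d$ by $\beta$ undoes the normalization. All the linear systems have size polynomial in $m$. ∎

### 3.4 Proof of Theorem 3

Suppose $A$ is symmetric and satisfies Assumption 2. Write $A=QDQ^\top$, with $Q$ orthogonal, $D=\operatorname{diag}(\mu)$ and $1=\mu_1>\dots>\mu_m$. The matrix $\Gamma=\operatorname{diag}(Q^\top e_1)Q^\top$ is invertible and depends continuously on $A$. It satisfies $\mathbf1^\top\Gamma=e_1^\top$. With $\xi=\Gamma\lambda$, $K=\Gamma H\Gamma^{-1}$ and $q=\Gamma d$, recursion (1) becomes

$$\xi(k+1)=(I-c(k)K)D\xi(k)+c(k)q,\qquad\xi(0)=0,\qquad y=\mathbf1^\top\xi.\tag{10}$$

Call $\pi=(\mu_2,\dots,\mu_m,K,q)$ the *modal coordinates* of the instance. If $\theta$ has distinct slopes and $\pi'=\pi$, then Lemma 5 with $S=\Gamma^{-1}\Gamma'$ shows that $\theta'$ is a relabeling of $\theta$.

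For arbitrary real $\pi$, equation (10) defines a polynomial map $\mathcal Y_N(\pi)=(y(0),\dots,y(N))$.

**Lemma 6.** *Under (2), there are an integer $N$ and a nonzero polynomial $\Delta$ such that $\mathcal Y_N$ has injective differential at $(\mu_2,\dots,\mu_m,0,q)$ whenever $\Delta(\mu_2,\dots,\mu_m)\ne0$ and all $q_a\ne0$.*

*Proof.* At $K=0$, each column of the Jacobian is a sequence of polynomials in $\mu$, multiplied by $1$ or by one $q_a$. It suffices to show that the Jacobian of the entire sequence $y$ has independent columns at one point. A nonzero finite minor then supplies $N$ and $\Delta$. The point need not come from an instance. We take $1=\mu_1<\mu_2<\dots<\mu_m$ and $q=\mathbf 1$.

Define

$$C(z)=\sum_kc(k)z^k,\qquad\Psi_\mu(z)=\sum_kc(k)\Big(\sum_{r<k}c(r)\mu^{k-r}\Big)z^k.$$

Differentiate (10) in a direction $(\dot\mu,\dot K,\dot q)$, with $\dot\mu_1=0$. This gives

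$$z^{-1}\sum_k\dot y(k)z^k=P_0C-\sum_{b=1}^mP_b\Psi_{\mu_b},\tag{11}$$

where

$$P_0=\sum_a\Big(\frac{\dot q_a}{1-\mu_az}+\frac{\dot\mu_az}{(1-\mu_az)^2}\Big),\qquad P_b=\sum_a\frac{\dot K_{ab}}{1-\mu_az}.$$

No function $F$ that is meromorphic at $1$ satisfies both $F(z)\to\infty$ and $(1-z)F(z)\to0$ as $z\uparrow1$. By (2), the function $C$ has both properties.

So does $\Psi_1/C$. Indeed, let $\tau(k)=\sum_{r<k}c(r)$. Then $\Psi_1/C\to\infty$, because $\tau(k)\to\infty$ and $C\to\infty$. Also, $c(k)\to0$ gives

$$\Psi_1(z)=o\Big(\sum_k\tau(k)z^k\Big)=o\big(C(z)/(1-z)\big).$$

Now suppose that (11) vanishes and that $P_b\neq0$ for some $b\ge1$. Take the largest such $b$. If $b=1$, then $\Psi_1/C$ is rational, a contradiction.

Let $b\ge2$. For $\mu>1$ we have $\sum_{r<k}c(r)\mu^{k-r}=C(1/\mu)\mu^k+O(1)$. So $\Psi_\mu(z)-C(1/\mu)C(\mu z)$ is holomorphic in the unit disc, and $C(1/\mu)>0$. All terms of (11) other than the $b$th are meromorphic for $|z|<1/\mu_{b-1}$. Hence $C$ extends meromorphically to $|z|<\mu_b/\mu_{b-1}$. This disc contains $1$, again a contradiction.

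Thus $P_1=\dots=P_m=0$, and then $P_0=0$. Uniqueness of partial fractions gives $\dot K=0$ and $\dot q=\dot\mu=0$. ∎

By Lemma 7, almost every $(A,d)$ satisfies Assumption 2 and the conditions of Lemma 6. Fix such a pair, and let $\pi_0=(\mu_2,\dots,\mu_m,0,q)$.

*Part (i).* Some maximal minor of the Jacobian of $\mathcal Y_N$ is nonzero at $\pi_0$. Since $K$ is linear in $h$, this minor is nonzero for almost every $h$.

List all members of $\mathcal I_m$ that produce the observed messages, have distinct slopes, satisfy Assumption 2, and have modal coordinates at which $\mathcal Y_N$ has injective differential. Their modal coordinates are isolated points of a real algebraic set, so there are finitely many. Each corresponds to at most $(m-1)!$ instances. The list is finite, and for almost every $h$ it contains the true instance.

*Part (ii).* Suppose the claim fails. Then there are instances $\theta_j=(A,h^{(j)},d,0)$ with distinct slopes and $h^{(j)}\to0$, and non-relabelings $\theta_j'\in\mathcal I_m$ with the same messages up to time $j$.

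Pass to a subsequence along which $\theta_j'\to(A',h',d',0)$. The limit $A'$ is symmetric and stochastic, but may be disconnected. The limit data still generate a nonnegative solution $\lambda'$ of (1), and

$$\lambda_1'(k)=\sum_{r<k}c(r)\,e_1^\top A^{k-1-r}d\ \ge\ \tau(k)\min_id_i\ \to\ \infty.\tag{12}$$

We claim that $h'$ vanishes on the component of agent 1 in the graph of $A'$. For large $k$ we have $\lambda'(k+1)\ge\frac12A'\lambda'(k)$. By (12), therefore, $(A'\lambda'(k))_i\to\infty$ for every $i$ in that component. If such an $i$ had $h_i'>0$, the right side of

$$0\le\mathbf1^\top\lambda'(k)=\sum_{r<k}c(r)\big(\mathbf1^\top d'-h'^\top A'\lambda'(r)\big)$$

would tend to $-\infty$. This proves the claim.

Consequently, the equality in (12) also holds with $(A',d')$ in place of $(A,d)$. Since $c(0)>0$, induction gives $e_1^\top(A')^nd'=e_1^\top A^nd$ for all $n\ge0$. Thus

$$e_1^\top(zI-A')^{-1}d'=\sum_a\frac{q_a}{z-\mu_a}.$$

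There are $m$ distinct poles, with nonzero residues. So $A'$ has eigenvalues $\mu_1,\dots,\mu_m$, it satisfies Assumption 2, and $q'=q$. Its eigenvalue $1$ is simple, so its graph is connected and $h'=0$.

The modal coordinates of both $\theta_j$ and $\theta_j'$ therefore tend to $\pi_0$. The map $\mathcal Y_N$ is injective near $\pi_0$, so they coincide for large $j$. Then $\theta_j'$ is a relabeling of $\theta_j$, a contradiction. ∎

## 4 Examples and sharpness

**Proposition 2.** *Consider fixed undirected instances with $m$ agents.*

*(i) For any step-size sequence and any set of fewer than $m(m+5)/2$ observation times, two instances satisfying Assumption 1 agree at those times without being relabelings.*

*(ii) If $c$ is constant, the entire sequence $y$ is determined by $2m+1$ polynomial functions of the data. If also $d_i<1$ and $\lambda_i(0)>0$ for all $i$, then for each $j\ne1$ a continuum of values of $d_j$ is consistent with $y$.*

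*(iii) If all multipliers converge to $\lambda^\star$ on every member of $\mathcal I_m$, then (2) holds.*

*Proof.* (i) There are $m(m-1)/2+3m=m(m+5)/2$ free parameters. The instances satisfying Assumption 1 contain an open ball in which no two distinct points are relabelings. By invariance of domain, no continuous map from this ball to a Euclidean space of lower dimension is injective.

(ii) Let $M=(I-cH)A$. The sequence $y$ satisfies the recurrence with characteristic polynomial $(z-1)\det(zI-M)$. It is determined by $m$ coefficients and $m+1$ initial values.

For small $\epsilon$, replace $\lambda(0)$ by $\lambda(0)+\epsilon e_j$ and $d$ by $d+\epsilon(I-M)e_j$. The new trajectory is $\lambda(k)+\epsilon e_j$, so $y$ is unchanged. The value of $d_j$ changes, because $M_{jj}<1$.

(iii) Take an instance with $x_i^\star\ne0$. Then

$$c(k)(d_i-h_i\ell_i(k))=\lambda_i(k+1)-\ell_i(k)\to0,$$

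so $c(k)\to0$. Moreover $\lambda_i(k)\le\sum_{r<k}c(r)$, whereas $\lambda^\star\to\infty$ as $h\to0$. So $\sum_kc(k)=\infty$. ∎

For $m=100$ and the step-size $\beta/(k+1)$, the shortest window that always suffices in Theorem 1(a) thus has between 5,250 and 20,301 messages.

None of the three conditions in Assumption 1 can simply be omitted.

*Invertibility.* If $A=\mathbf1\mathbf1^\top/m$, then $y$ depends only on the data of agent 1 and on the averages of $h$, $d$ and $\lambda(0)$. For $m\ge3$ the other costs are not determined. Yet Theorem 1(a) applies to $(1-\epsilon)A+\epsilon I$ for every $\epsilon\in(0,1)$.

*Distinct slopes.* Let $H$ be a multiple of $I$. Replacing $(A,d,\lambda(0))$ by $(OAO^\top,Od,O\lambda(0))$ preserves $y$ for every orthogonal $O$ that fixes $e_1$ and $\mathbf1$. For $m\ge4$ there is a continuum of such $O$ near $I$. They produce instances whenever $A$ and $\lambda(0)$ have positive entries and all $d_i<1$.

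*Nonzero optimizer.* If $d=\alpha h$ and $\lambda(0)=\alpha\mathbf1$, every message equals $\alpha$.

## 5 Concluding remarks

On the quadratic instances studied here, no public choice of step-sizes makes the algorithm of [1] both exact and private, even in the weak sense of leaving a continuum of consistent instances. For the suggested step-size and nondegenerate fixed undirected instances, the worst-case number of messages needed for complete disclosure is $\Theta(m^2)$.

The results concern exact messages, and we make no claim that reconstruction is well conditioned. They do not cover active local constraints, linear costs such as those of the vehicle charging example in [1], or unknown aperiodic switching. A privacy theorem for the algorithm would have to use features of this kind, or noise, or explicit masking. It cannot rest only on the fact that the messages are dual variables.

## Appendix

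The perturbation from a spanning tree used below is a familiar way to prove generic spectral properties of Laplacians; see [13].

**Lemma 7.** *Fix a connected graph and a nonzero polynomial $\Delta$ in $m-1$ variables. For almost all symmetric weights on the graph, $A$ is invertible, Assumption 2 holds, the first row of $A^{-1}$ has no zero entry, and $\Delta(\mu_2,\dots,\mu_m)\ne0$. For a periodic sequence of undirected graphs with connected union, invertibility and Assumption 2 also hold for almost all symmetric weights.*

*Proof.* Write $A=I-\mathcal L(w)$, where $\mathcal L(w)$ is the Laplacian with edge weights $w$. Each property follows from the nonvanishing of a polynomial in $w$. The polynomials are the determinant, the discriminant, the observability determinant of $(A,e_1^\top)$, the relevant cofactors, and the product of $\Delta$ over all orderings of $\mu_2,\dots,\mu_m$. It suffices to show that none vanishes identically.

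For positive $w$ and small $\epsilon$, we have $(I-\epsilon\mathcal L)^{-1}=\sum_n\epsilon^n\mathcal L^n$. The entry $(\mathcal L^n)_{1i}$ is nonzero when $n$ is the distance from $1$ to $i$. This handles the determinant and the cofactors.

For the rest, grow a spanning tree from vertex 1, one leaf at a time. We maintain three properties:

- the Laplacian has simple spectrum;
- its eigenvectors have nonzero first entries;
- the map from edge weights to nonzero eigenvalues has nonsingular Jacobian.

Attach a leaf with weight $\epsilon$ to a tree on $j$ vertices. The old nonzero eigenvalues and their eigenvectors vary analytically near $\epsilon=0$. The new eigenvalue is the trace minus their sum, so it is analytic too. It vanishes identically at $\epsilon=0$. Its eigenvector tends to a multiple of $(1,\dots,1,-j)$, and its $\epsilon$-derivative at $0$ is $(j+1)/j$. The Jacobian at $\epsilon=0$ is therefore block triangular and nonsingular. All three properties hold for small $\epsilon>0$.

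On the final tree, the vector of nonzero eigenvalues ranges over a set with nonempty interior. So the product involving $\Delta$ is not identically zero.

In the periodic case, scale all edge weights by $\epsilon$. As $\epsilon\to0$, each $A_t$ tends to $I$, and $(I-\Phi)/\epsilon$ tends to the sum of the Laplacians. We may choose that sum to be the tree Laplacian just constructed. Invertibility and Assumption 2 then hold for small $\epsilon$, and hence for almost all weights. ∎
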